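# A Short Proof that Non-Convex Classes Are Slow to Learn with Squared Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the lower bound stated by Lee, Bartlett and Williamson: a uniformly bounded function class whose closure is non-convex under some input distribution needs $\Omega(\ln(1/\delta)/\epsilon^2)$ examples to be learned agnostically, with squared loss and hypotheses from the class. The original argument seeks a bounded target with two best approximations, and is known to have a gap. We instead show that if every pair of nearby targets shared a nearly optimal hypothesis, a certain function could be increased step by step past its upper bound. The proof needs no compactness, dimension assumption or best approximations, and it gives explicit constants.

*Index Terms* - Agnostic learning, sample complexity, lower bounds, squared loss, convexity.

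## 1 Introduction

We consider how many examples are needed to select, from a class $F$, a function whose expected squared loss is within $\epsilon$ of the best in $F$, with probability at least $1-\delta$. Nothing is assumed about the labels except that they are bounded. The main theorem of Lee, Bartlett and Williamson [3, Theorem 2] says that $\Omega(\ln(1/\delta)/\epsilon^2)$ examples are needed whenever the closure of $F$ is not convex. By contrast, their upper bound for convex classes of finite pseudo-dimension is nearly linear in $1/\epsilon$. This paper concerns the lower bound.

Table 1 summarizes earlier work. Mendelson and Williamson [6] pointed out a gap in the proof in [3] and left the validity of the statement undecided. A later correction [4] obtains the bound under a stronger hypothesis. (We have not had access to the text of [4], and we use nothing from it.) Mendelson [5] and Lecué and Mendelson [2] prove slow rates for empirical risk minimization under geometric assumptions on the class and the target.

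| *Source* | *Hypothesis* | *Algorithms covered* |
|---|---|---|
| [3] (proof has a gap) | Non-convex closure | All with output in $F$ |
| [4] | A stronger condition on $F$ | All with output in $F$ |
| [5, 2] | Geometric conditions on class and target | Empirical risk minimization |
| This paper | Non-convex closure | All with output in $F$ |

Table 1: Lower bounds for learning non-convex classes.

The argument in [3] has four stages. It deduces compactness of the closure from learnability, constructs a bounded function with two best approximations, analyzes the plane through these three functions, and reduces to guessing the bias of a coin. We keep the last stage and replace the first three by Lemma 4, which consists of two inequalities and an iteration.

The ingredients have precedents. The function $V$ below is, up to sign and normalization, the one used by Asplund [1] to study Chebyshev sets. Moving a point away from its nearest neighbour in a set is a classical device in that subject, as in the work of Vlasov [8]. It also appears in [3], where the motion is along one ray and is obstructed by the endpoints of a chord. The encoding of a coin in the labels is from [3], and Lemma 3 is Le Cam's standard two-point bound (see [7, Chapter 2]). Our contribution is to make the motion in steps of size proportional to $\epsilon$, each justified by a hypothesis that two nearby targets share.

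Section 2 fixes the model and Section 3 contains the whole proof. Section 4 shows that the range of the labels must be allowed to depend on the class, as it does both here and in [3]. Section 5 compares the two arguments.

## 2 Definitions and Learning Model

Let $F$ be a class of measurable real-valued functions on a domain $\mathcal X$, and let $\mathcal Y$ be a bounded interval. A *learning algorithm* receives $m$ independent examples from a distribution $P$ on $\mathcal X\times\mathcal Y$ and returns some $h\in F$. It may be randomized. It *succeeds* if
$$\mathbf E[(Y-h(X))^2]\le\inf_{f\in F}\mathbf E[(Y-f(X))^2]+\epsilon ,$$
where $(X,Y)\sim P$. The *sample complexity* $m(\epsilon,\delta,\mathcal Y)$ is the least $m$ for which some algorithm succeeds with probability at least $1-\delta$ under every such $P$. It is infinite if there is no such $m$.

Given a distribution $P_{\mathcal X}$ on $\mathcal X$, we write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(P_{\mathcal X})$, and $\bar F$ for the closure of $F$ in that space. An inequality such as $|v|\le1$ is meant pointwise. If $X\sim P_{\mathcal X}$ and $u(x)=\mathbf E[Y\mid X=x]$, we call $u$ the *target*. For every $f\in F$,
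$$\mathbf E[(Y-f(X))^2]=\|f-u\|^2+\mathbf E[(Y-u(X))^2]. \tag{1}$$

## 3 The Lower Bound

**Definition 1** ([3]) *The class $F$ is* closure-convex *if $\bar F$ is convex for every choice of $P_{\mathcal X}$.*

**Theorem 2** *Suppose that the functions in $F$ take values in an interval of length $B$, and that $F$ is not closure-convex. Then there is a bounded interval $\mathcal Y$, depending only on $F$, such that for all $0<\epsilon\le B^2/4$ and $0<\delta<1/4$,*
$$m(\epsilon,\delta,\mathcal Y)\ \ge\ \frac{B^4}{8\epsilon^2}\ln\frac1{4\delta}.$$
*In particular, the sample complexity is $\Omega(\ln(1/\delta)/\epsilon^2)$.*

The plan is to find two targets, at distance $O(\epsilon)$ from each other, for which no single hypothesis succeeds. An algorithm must then tell them apart, and the following lemma gives the cost of doing so.

**Lemma 3** *Let $0<\gamma\le1/2$, and let $p_\pm(s)=2^{-m}\prod_{i=1}^m(1\pm\gamma s_i)$ be the law on $\{-1,1\}^m$ of $m$ independent signs with mean $\pm\gamma$. Suppose that $a_+,a_-:\{-1,1\}^m\to[0,1]$ satisfy $a_++a_-\ge1$, $\sum_s p_+a_+\le\delta$ and $\sum_s p_-a_-\le\delta$. Then $m\ge\frac1{2\gamma^2}\ln\frac1{4\delta}$.*

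**Proof.** For every $s$ we have $\sqrt{p_+(s)p_-(s)}=2^{-m}(1-\gamma^2)^{m/2}$. By the Cauchy–Schwarz inequality and $a_\pm^2\le a_\pm$,
$$(1-\gamma^2)^{m/2}\le\sum_s\sqrt{p_+p_-}\,(a_++a_-)\le\Big(\sum_s p_+a_+^2\Big)^{1/2}+\Big(\sum_s p_-a_-^2\Big)^{1/2}\le2\sqrt\delta .$$
Square this and use $1-\gamma^2\ge e^{-2\gamma^2}$. $\square$

Translating and rescaling both functions and labels, we may assume that $F$ maps into $[0,1]$ and $B=1$. This replaces $\epsilon$ by $\epsilon/B^2$.

Fix $P_{\mathcal X}$ for which $\bar F$ is not convex. There are $f_1,f_2\in F$ whose midpoint $g:=(f_1+f_2)/2$ lies outside $\bar F$. Otherwise, taking limits, the closed set $\bar F$ would contain the midpoint of any two of its members, and so would be convex. Hence
$$\rho:=\inf_{f\in F}\|f-g\|^2>0 .$$

We measure loss relative to $g$. For a bounded measurable function $u$, put
$$L_u(f):=\|f-u\|^2-\|g-u\|^2=\|f-g\|^2-2\langle u-g,\,f-g\rangle,\qquad V(u):=\inf_{f\in F}L_u(f).$$
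Then $L_u(f)$ is affine in $u$, and $V(u)$ is finite. Since $f_1-g=-(f_2-g)$, every $u$ satisfies
$$V(u)\le\tfrac12\big(L_u(f_1)+L_u(f_2)\big)=\tfrac14\|f_1-f_2\|^2\le\tfrac14 . \tag{2}$$
In particular, $\rho=V(g)\le1/4$.

Call $f\in F$ *good for $u$* if $L_u(f)\le V(u)+\epsilon$. Good functions exist because $\epsilon>0$. By (1), an algorithm succeeds exactly when its output is good for the target.

**Lemma 4** *Let $\epsilon>0$ and $t:=2\epsilon/\rho$. There are measurable functions $u,v$ with $|u-g|\le1/(2\rho)$ and $|v|\le1$ such that no member of $F$ is good for both $u+tv$ and $u-tv$.*

**Proof.** Suppose not. Given any $u$ with $|u-g|\le1/(2\rho)$, choose $f$ good for $u$ and set $v:=f-g$. Then $|v|\le1$ and $2t\|v\|^2\ge2t\rho=4\epsilon$, so
$$V(u+tv)\le L_{u+tv}(f)=L_u(f)-2t\|v\|^2\le V(u)-3\epsilon .$$
By assumption, some $h\in F$ is good for both $u+tv$ and $u-tv$, so
$$V(u+tv)+V(u-tv)+2\epsilon\ge L_{u+tv}(h)+L_{u-tv}(h)=2L_u(h)\ge2V(u).$$
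Together these give
$$V(u-tv)\ge V(u)+\epsilon .$$

Start at $u_0=g$ and repeat the step $u\mapsto u-tv$, choosing $v$ afresh each time. After $k$ steps we have $V(u_k)\ge k\epsilon$ and $|u_k-g|\le kt=2k\epsilon/\rho$. A further step is therefore available whenever $k\epsilon\le1/4$. So we reach an index $k$ with $V(u_k)\ge k\epsilon>1/4$, contradicting (2). $\square$

**Proof (Theorem 2).** Let $\mathcal Y:=[-2/\rho,\,2/\rho]$. Given $0<\epsilon\le1/4$, take $t,u,v$ from Lemma 4. Define two distributions $P_\pm$ by drawing $X\sim P_{\mathcal X}$, drawing an independent sign $\sigma\in\{-1,1\}$ with mean $\pm2\epsilon$, and setting
$$Y:=u(X)+\sigma\,v(X)/\rho .$$
Then $|Y|\le1+1/(2\rho)+1/\rho\le2/\rho$, and the target under $P_\pm$ is $u\pm tv$.

Consider an algorithm that uses $m$ examples and succeeds with probability at least $1-\delta$ under both distributions. Conditionally on the sequence $s$ of the $m$ signs, its output has the same law in the two cases. Let $a_\pm(s)$ be the conditional probability that the output is not good for $u\pm tv$. The output lies in $F$, so Lemma 4 gives $a_+(s)+a_-(s)\ge1$. With $\gamma=2\epsilon$, the probability of failure under $P_\pm$ is $\sum_s p_\pm a_\pm\le\delta$. Lemma 3 now gives
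$$m\ge\frac1{8\epsilon^2}\ln\frac1{4\delta}.\qquad\square$$

## 4 The Range of the Labels

The interval $\mathcal Y$ in Theorem 2 depends on $F$, as does the range of the labels constructed in [3]. The next result, which plays no part in the proof above, shows that this is unavoidable even for classes mapping into $[0,1]$. It is proved in the Appendix.

**Proposition 5** *For every $M\ge1$ there is a class of functions into $[0,1]$ that is not closure-convex and has $m(\epsilon,\delta,[-M,M])=O(\ln(2/\delta)/\epsilon)$.*

## 5 Discussion

We have proved the lower bound of [3] under its original hypotheses. The class influences the bound only through $B$ and the range of the labels. The marginal $P_{\mathcal X}$ is fixed throughout, so the bound also applies to algorithms that know it.

An example shows what is gained by avoiding exact best approximations. The proof of [3, Lemma 5] enlarges a ball that touches $\bar F$ at a fixed point, and stops when its boundary first meets a second point of $\bar F$. There need not be such a first moment. On a two-point domain with the uniform distribution, let $F=\{(s,s^2):|s|\le1\}$. Start from the midpoint $(0,1/4)$ of $(\pm1/2,1/4)$, whose nearest point in $F$ is the origin. The squared Euclidean distance from the centre $(0,a)$ to $(s,s^2)$ is
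$$a^2+s^2(s^2+1-2a).$$
The circle through the origin therefore meets a second point of $F$ exactly when $1/2<a\le1$. This set has no least element, and for every $a$ in it the origin is no longer a nearest point.

Lemma 4 has no limiting moment to locate. It takes $O(1/\epsilon)$ steps, each of size $O(\epsilon)$ in the supremum norm, so the targets stay bounded uniformly in $\epsilon$. It needs only hypotheses within $\epsilon$ of optimal, so the reduction to totally bounded classes [3, Lemma 4] is unnecessary. Its conclusion is already the statement that the coin argument requires, so the planar computations [3, Lemmas 6 and 7] are unnecessary too. The functions $u$ and $v$ may vary with $\epsilon$. This is harmless, because sample complexity is a worst case over distributions for each $\epsilon$ separately.

## Appendix

**Proof (Proposition 5).** Let $\mathcal X=\{0,1\}$ and $F=\{f_s:0\le s\le1/2\}$, where $f_s(x)=s+xs^2/(4M)$. These functions map into $[0,1]$. Under the uniform distribution $F$ is a closed arc of a parabola, so it is not closure-convex. For $x\in\mathcal X$ and $|y|\le M$,
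$$\frac{\partial^2}{\partial s^2}(y-f_s(x))^2=2\Big(1+\frac{xs}{2M}\Big)^2-\frac{x\,(y-f_s(x))}{M}\ge1 .$$

Let $R(s)$ and $\hat R(s)$ be the expected and empirical losses of $f_s$, with minimizers $s^*$ and $\hat s$ on $[0,1/2]$. Put $\Delta:=R(\hat s)-R(s^*)$ and $D:=\max_s|R'(s)-\hat R'(s)|$. Since $R''\ge1$ and $R'(s^*)(\hat s-s^*)\ge0$, we have $\Delta\ge(\hat s-s^*)^2/2$. Since $\hat R(\hat s)\le\hat R(s^*)$,
$$\Delta\le(R-\hat R)(\hat s)-(R-\hat R)(s^*)\le D\,|\hat s-s^*|\le D\sqrt{2\Delta}.$$
Thus $\Delta\le2D^2$.

The function $R'-\hat R'$ is a polynomial in $s$ of degree at most three. Each of its four coefficients is an average of $m$ independent centred random variables, bounded in terms of $M$. By Hoeffding's inequality and a union bound, $D^2\le C_M\ln(8/\delta)/m$ with probability at least $1-\delta$, where $C_M$ depends only on $M$. So the algorithm that returns $f_{\hat s}$ succeeds with that probability once $m\ge2C_M\ln(8/\delta)/\epsilon$. $\square$
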